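# Minimax Regret of Contextual Pricing on a Price Grid under the Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual dynamic pricing under the Cox proportional hazards model with $d$ covariates, horizon $T$, and a grid of $K\asymp T^\gamma$ prices. For this problem, Kim, Choi and Chae (2025) gave the regret bound $\widetilde O(T^{\min\{(1+\gamma)/2,\,2/3\}}+\sqrt{dT})$. We prove that under their assumptions the minimax regret is
$$\widetilde\Theta\big(T^{\min\{(1+\gamma)/2,\,3/5\}}+\min\{\sqrt{dT},\,T^{3/4}\}\big).$$
If the covariate density is also bounded and $d$ is fixed, the minimax regret is $\widetilde\Theta(T^{\min\{3\gamma,\,3/5\}})$. This improves the earlier exponent for every $\gamma$ and is $o(\sqrt T)$ for $\gamma<1/6$. A single policy attains both rates. The analysis starts from the observation that the earlier assumptions force the baseline cumulative hazard to be convex in the log price.

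## 1 Introduction

In contextual dynamic pricing, a seller learns demand from the same customers who generate its revenue. In round $t=1,\dots,T$, the seller sees a covariate $X_t\in\mathbb R^d$, posts a price $P_t$, and observes only $Y_t=\mathbb 1\{V_t>P_t\}$, where $V_t$ is the customer's valuation. Under the Cox proportional hazards (PH) model, given the past,
$$\mathbb P(V_t>p\mid X_t=x)=S(p\mid x)=S_0(p)^{\exp(x^\top\beta^*)},$$
with $S_0$ and $\beta^*$ unknown. Prices must lie in a grid $\mathcal G$ of $K$ points. Performance is measured by the regret
$$R(T)=\sum_{t=1}^T r(t),\qquad r(t)=\max_{p\in\mathcal G}pS(p\mid X_t)-P_tS(P_t\mid X_t).$$

Kim, Choi and Chae [15] asked how much a coarse grid helps. Their main result [15, Theorem 5.2] bounds the regret by $\widetilde O(\min\{\sqrt{KT},T^{2/3}\}+\sqrt{dT})$, which has a transition at $K\asymp T^{1/3}$. They match the first term with a lower bound for non-contextual pricing and leave the dependence on $d$ open.

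Their upper bound assumes that the optimal price has a positive density over the price range. Non-contextual instances violate this assumption, so the lower bound does not apply to the class covered by the upper bound. We determine the minimax regret of that class up to logarithmic factors.

- Under the assumptions of [15], our policy has regret $\widetilde O(\min\{\sqrt{KT},T^{3/5}\}+\min\{\sqrt{dT},T^{3/4}\})$ (Theorem 5.2). The transition therefore occurs at $K\asymp T^{1/5}$. The proof uses only a convexity property implied by those assumptions, and it allows adversarial covariates.
- If the covariate density is bounded above and $d$ is fixed, the same policy has regret $\widetilde O(\min\{K^3,T^{3/5}\})$ (Theorem 5.3). On a sparse grid, the horizon then enters only through logarithms.
- We prove matching lower bounds on instances that satisfy all the assumptions (Theorem 5.4). The first matches jointly in $T$, $K$ and $d$, and the second in $T$ and $K$.

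**Table 1.** Regret in the PH model, up to logarithmic factors.

| Result | Setting | Upper bound | Lower bound in the same class |
|---|---|---|---|
| [7] | continuous prices, Lipschitz baseline | $dT^{2/3}$ | in $T$ |
| [15] | (A1)–(A3), (A5), (B1), (B2) | $(\sqrt{KT}\wedge T^{2/3})+\sqrt{dT}$ | none |
| Theorem 5.2 | as in [15] | $(\sqrt{KT}\wedge T^{3/5})+(\sqrt{dT}\wedge T^{3/4})$ | in $T,K,d$ |
| Theorem 5.3 | as in [15], bounded density, fixed $d$ | $K^3\wedge T^{3/5}$ | in $T,K$ |

Section 2 gives the assumptions, the convexity lemma and the prior. Section 3 bounds the posterior prediction error. Section 4 describes the policy, and Section 5 states the regret bounds. The remaining proofs are in the appendix.

### 1.1 Notation

We write $\wedge$ and $\vee$ for minimum and maximum, $a_+=a\vee0$, and $\|x\|_V^2=x^\top Vx$. The projection of $z$ onto $[-A,A]$ is $[z]_A$, and KL is the Kullback–Leibler divergence. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the quantities $L,B,\lambda,p_{\min},p_{\max}$ of Section 2. A tilde hides logarithmic factors. Throughout, $K,T\ge2$ and
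$$m=K\wedge T^{1/5},\qquad d_T=d\wedge\sqrt T,\qquad N=m+d_T .$$

### 1.2 Related works

The $T^{2/3}$ rate for posted prices goes back to Kleinberg and Leighton [16]. Choi et al. [7] brought the PH model to contextual pricing, and [15] is the work closest to ours.

Most other semi-parametric results concern linear valuations with additive noise. There the rate is $\widetilde O(T^{2/3})$ for Lipschitz noise [18], and discontinuous demand is treated in [21]. Wang and Chen [19] obtained $\widetilde O(T^{3/5})$ for twice-smooth noise and strongly unimodal revenue. Other smoothness and shape conditions are studied in [6, 8, 13, 14]. These results are for continuous prices and do not cover the PH model. Our $T^{3/5}$ bound requires neither a second derivative nor a curvature bound.

Our proofs combine several known techniques.

- The reduction from decisions to online regression follows [2, 10, 11].
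- Multi-scale exploration of convex functions is due to [4, 5]. Lemma 5.1 is an explicit finite-grid form of the known decision-estimation bound for convex bandits [10].
- The analysis of generalized posteriors follows [22]. Rescaled Laplace priors for spatially inhomogeneous functions are studied in [3].
- Our first phase is an optimistic generalized linear bandit rule [1, 9]. Fast rates under margin and diversity conditions appear in [12, 20]. Here the main task is to obtain the correct power of $K$.
- Assouad's method was used for the dimension term in parametric pricing in [23].

## 2 Preliminaries

### 2.1 Basic setup

The grid is $\mathcal G=\{g_k=p_{\min}+k\delta:1\le k\le K\}$, where $p_{\min}>0$ and $K=\lfloor(p_{\max}-p_{\min})/\delta\rfloor$. The regime of [15] is $\delta\asymp T^{-\gamma}$. Put $u_k=\log g_k$ and $\mathcal U=[\log p_{\min},\log p_{\max}]$, so that $u_{k+1}-u_k\asymp1/K$. We write $P_t=g_{k_t}$.

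The *standing assumptions* are those of [15, Theorem 5.2], with the labels used there. The covariates are i.i.d. copies of a vector $X$ with density $p_X$, and the following hold.

**(A1)** $\|\beta^*\|_2\le B$.

**(A2)** $X$ takes values in $\mathcal X=\{x:\|x\|_2\le L\}$, and $\inf_{\mathcal X}p_X>0$.

**(A3)** $\mathbb P(X^\top\beta\neq0)>0$ for every $\beta\ne0$.

**(A5)** The baseline law is supported on a compact interval containing $[p_{\min},p_{\max}]$ in its interior. On that interval, $S_0'$ is continuous and negative.

**(B1)** For each $x\in\mathcal X$, the revenue $pS(p\mid x)$ has exactly one maximizer $p^c(x)$ in $[p_{\min},p_{\max}]$.

**(B2)** $\log p^c(X)$ has a density that is at least $c_*>0$ on $\mathcal U$.

Stating (B2) on the log scale changes only the constant. Condition (A4) of [15] concerns their sampling rule and is not an assumption on the instance.

### 2.2 Convexity in the proportional hazards model

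Let $h(u)=-\log S_0(e^u)$ and $s(x)=e^{-x^\top\beta^*}$. By (A5), $h$ is continuously differentiable on $\mathcal U$, and $\lambda^{-1}\le h\le\lambda$ for some $\lambda\ge1$. The expected revenue at log price $u$ is $e^{-f(x,u)}$, where
$$f(x,u)=h(u)/s(x)-u .$$
Define the gap $\Delta_k(x)=f(x,u_k)-\min_jf(x,u_j)$. Since $|f|\le C$,
$$c\,\Delta_{k_t}(X_t)\le r(t)\le p_{\max}\big(1\wedge\Delta_{k_t}(X_t)\big).\tag{1}$$

**Lemma 2.1.** *Under the standing assumptions, $h$ is convex on $\mathcal U$, and its slopes lie in $[e^{-L\|\beta^*\|_2},e^{L\|\beta^*\|_2}]$.*

*Proof.* By (B2), the points $\bar u=\log p^c(x)$, $x\in\mathcal X$, are dense in $\mathcal U$. Optimality of such a point means that
$$h(u)\ge h(\bar u)+s(x)(u-\bar u)\quad\text{for all }u\in\mathcal U.$$
The supremum of these affine minorants is convex and has slopes in the stated range. It equals $h$ on a dense set, and both functions are continuous, so they coincide. ∎

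Convexity of $h$ says that the baseline has an increasing generalized failure rate [17] on the price range. The standing assumptions thus imply the following condition.

**(C)** (A1) holds and $\|X_t\|_2\le L$. The function $h$ is convex and $e^{BL}$-Lipschitz, with $\lambda^{-1}\le h\le\lambda$.

Under (C) alone, each $X_t$ may depend arbitrarily on the past.

### 2.3 Prior

Let $\ell^*=\log h$ and $z^*(x,k)=x^\top\beta^*+\ell^*(u_k)$. Then $|z^*|\le A:=BL+\log\lambda$ and $f(x,u_k)=e^{z^*(x,k)}-u_k$.

For $\theta=(\beta,\alpha)$, set $z_\theta(x,k)=x^\top\beta+\ell_\alpha(u_k)$. Under the prior $\Pi$, we take $\beta\sim\mathcal N(0,d_T^{-1}I)$ and, independently, let the coordinates of $\alpha$ be independent centered Laplace variables. Scale $b$ means density $e^{-|v|/b}/(2b)$.

- If $K\le T^{1/5}$, take $\ell_\alpha(u_k)=\alpha_k$, with all scales equal to $1$.
- If $K>T^{1/5}$, identify $\mathcal U$ affinely with $[0,1]$ and take
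$$\ell_\alpha(u)=\alpha_0(1-u)+\alpha_1u+\sum_{j=0}^{\lceil\log_2T\rceil}\sum_{I\in\mathcal D_j}\alpha_I\phi_I(u).$$
Here $\mathcal D_j$ is the set of dyadic intervals of length $2^{-j}$, and $\phi_I$ is the symmetric tent of height one on $I$. The coefficients $\alpha_0,\alpha_1$ have scale $1$, and $\alpha_I$ has scale $2^{-j}/m$ for $I\in\mathcal D_j$.

## 3 Posterior convergence rate under adaptive sampling

Let $\mu(z)=1-\exp(-e^z)$ on $[-A,A]$, and extend it to $\mathbb R$ by its tangent lines at $\pm A$. Then $\kappa\le\mu'\le1$, where $\kappa=\min_{[-A,A]}\mu'>0$. The noise
$$\xi_t=1-Y_t-\mu(z^*(X_t,k_t))$$
is conditionally centered and lies in an interval of length one.

Choose $\Psi$ with $\Psi'=\mu$, and define the convex loss $\mathcal L(z,y)=\Psi(z)-(1-y)z$. For $z=z^*(X_t,k_t)$ and any $e\in\mathbb R$, Taylor's theorem gives
$$\kappa e^2/2\le\mathcal L(z+e,Y_t)-\mathcal L(z,Y_t)+\xi_te\le e^2/2.\tag{2}$$
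The generalized posterior and its prediction are
$$\Pi_t(d\theta)\propto\exp\Big(-2\kappa\sum_{t'<t}\mathcal L\big(z_\theta(X_{t'},k_{t'}),Y_{t'}\big)\Big)\Pi(d\theta),$$
$$\widehat f_t(u_k)=\int e^{[z_\theta(X_t,k)]_A}\,\Pi_t(d\theta)-u_k.\tag{3}$$

**Theorem 3.1.** *Assume (C). Let $k_t$ be drawn from any distribution $q_t$ determined by the past and $X_t$. For each $n\le T$, with probability at least $1-1/T$,*
$$\sum_{t=1}^n\mathbb E_{k\sim q_t}\big(\widehat f_t(u_k)-f(X_t,u_k)\big)^2\le CN\log T.$$

The theorem requires no lower bound on the sampling probabilities. The posterior is log-concave, so (3) is suited to Monte Carlo evaluation. A uniform numerical error of $T^{-1/2}$ in $\widehat f_t$ changes only the constant.

## 4 Proposed algorithm

The policy has two phases. The first exploits a sparse grid and keeps an observable upper bound on its own regret. If that bound becomes too large, the second phase takes over.

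**Optimistic pricing.** Write $\tilde x=(1,x)$. For each price $k$, define
$$\widehat\vartheta_{t,k}=\operatorname*{argmin}_{\vartheta\in\mathbb R^{d+1}}\Big\{\sum_{t'<t:\,k_{t'}=k}\mathcal L(\tilde X_{t'}^\top\vartheta,Y_{t'})+\frac\kappa2\|\vartheta\|_2^2\Big\},\qquad V_{t,k}=I+\sum_{t'<t:\,k_{t'}=k}\tilde X_{t'}\tilde X_{t'}^\top .$$
Let $\Gamma=(d+1)\log(1+T(1+L^2))$ and $\rho=A+B+\sqrt\Gamma/\kappa$. The widths and confidence limits are
$$\omega_{t,k}=e^A\rho\,\|\tilde X_t\|_{V_{t,k}^{-1}},\qquad f^{\pm}_{t,k}=e^{[\tilde X_t^\top\widehat\vartheta_{t,k}]_A}-u_k\pm\omega_{t,k}.$$
The rule chooses a price and records a certificate:
$$k_t\in\operatorname*{argmin}_kf^-_{t,k},\qquad\chi_t=1\wedge\Big(f^+_{t,k_t}-\min_{j\ne k_t}f^-_{t,j}\Big)_+ .\tag{4}$$

**Posterior-based pricing.** Let $U=\{u_1,\dots,u_K\}$. Given $\widehat f:U\to\mathbb R$ and $\epsilon>0$, we define a distribution $q(\widehat f,\epsilon)$ on $U$.

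Let $\widehat u$ minimize $\widehat f$, and put $\widehat\Delta=\widehat f-\widehat f(\widehat u)$. Set $\tau_j=2^j\epsilon$ for $0\le j\le J$, where $J\ge0$ is the least integer with $\tau_J\ge\max\widehat\Delta$. Let $a_j$ and $b_j$ be the smallest and largest points of $U$ at which $\widehat\Delta\le\tau_j$. At each level $j$, assign mass as follows.

- The four *inner points* are $a_j$, $b_j$, and the nearest points of $U$ weakly to the left and to the right of $(a_j+b_j)/2$. Each receives mass $w_j=\epsilon/(24\tau_j)$.
- The *outer points* are the predecessor of $a_j$ and the successor of $b_j$ in $U$, when they exist. An outer point $v$ has $\widehat\Delta(v)>\tau_j$ and receives mass $\epsilon/(24\widehat\Delta(v))$.

Masses add when points coincide. Their total is at most $6\sum_jw_j\le1/2$, and the remainder goes to $\widehat u$.

**Algorithm 1.** *Input:* $T,\mathcal G,L,B,\lambda$.

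1. *Phase I* (skipped if $K>T^{1/5}$). Follow (4) as long as $\sum_{t'<t}\chi_{t'}\le\sqrt{NT}\log T$.
2. *Phase II.* In each remaining round, compute (3) from the Phase II data and draw $\log P_t$ from $q(\widehat f_t,\sqrt{N/T})$.

## 5 Regret analysis

### 5.1 Regret upper bounds

The first lemma converts prediction error into regret. It does not require $\widehat f$ to be convex.

**Lemma 5.1.** *Let $q=q(\widehat f,\epsilon)$. For every convex $f:\mathcal U\to\mathbb R$,*
$$\mathbb E_qf-\min_Uf\le\frac{(J+13)\epsilon}4+\frac{250}\epsilon\,\mathbb E_q(f-\widehat f)^2 .$$

**Theorem 5.2.** *Under the standing assumptions, with probability at least $1-3/T$, Algorithm 1 satisfies*
$$R(T)\le C\Big(\big(\sqrt{KT}\wedge T^{3/5}\big)+\big(\sqrt{dT}\wedge T^{3/4}\big)\Big)\log T,$$
*where $C$ depends only on $L,B,\lambda,p_{\min},p_{\max}$. The same bound holds under (C) alone, for any set of $K$ prices in $[p_{\min},p_{\max}]$.*

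The faster rate uses one more condition.

**(B3)** For some $c_X\ge1$, we have $c_X^{-1}\le p_X\le c_X$ on $\mathcal X$ and $\|\beta^*\|_2\ge c_X^{-1}$.

For a given instance, the only new requirement is that $p_X$ be bounded above. Indeed, (A2) bounds it below, and (B2) forces $\beta^*\neq0$.

**Theorem 5.3.** *Under the standing assumptions and (B3), with probability at least $1-5/T$, Algorithm 1 satisfies*
$$R(T)\le C'\big(K^3\wedge T^{3/5}\big)\log^2T,$$
*where $C'$ depends only on $L,B,\lambda,p_{\min},p_{\max},d,c_*,c_X$.*

The power $K^3$ has a simple explanation. At time $t$, the demand at each price is known to accuracy about $\epsilon_t=\sqrt{K/t}$. A mistake costs $O(\epsilon_t)$ and occurs only when $X_t^\top\beta^*$ is within $O(K\epsilon_t)$ of one of $K-1$ thresholds. The loss per round is therefore about $K^2\epsilon_t^2=K^3/t$.

The policy does not use $c_*$ or $c_X$, and it need not know whether (B3) holds. If $\lambda$ is unknown, one can supply a value $\lambda_T$ that tends to infinity sufficiently slowly. Both bounds then hold once $\lambda_T\ge\lambda$, at the cost of an arbitrarily slowly growing factor.

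### 5.2 Regret lower bounds

**Theorem 5.4.** *Fix $L,B,p_{\min},p_{\max}$. There are constants $\lambda,c_*,c,C$, depending only on these, such that the following hold for all $d\ge1$, all $K,T\ge C$ and every policy.*

*(i) Some instance satisfying the standing assumptions with these $\lambda,c_*$ has*
$$\mathbb ER(T)\ge c\Big(\big(\sqrt{KT}\wedge T^{3/5}\big)+\big(\sqrt{dT}\wedge T^{3/4}\big)\Big).$$

*(ii) Some instance that also satisfies (B3), with $c_X$ depending only on $d,L,B$, has*
$$\mathbb ER(T)\ge c\,m^3\log(eT/m^5),\qquad m=K\wedge T^{1/5}.$$

Since $R(T)\le p_{\max}T$, Theorems 5.2 and 5.3 also bound the expected regret. Each is therefore optimal within a factor $\log T$, except that Theorem 5.3 may lose $\log^2T$ when $K$ is close to or above $T^{1/5}$.

We have not optimized logarithms. Where the polynomial rate of Theorem 5.2 agrees with that of [15], our factor is $\log T$ and theirs is $\sqrt{\log T}$. We also make no claim of optimality in $d$ under (B3).

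# Appendix

Theorem 5.2 follows from Theorem 3.1, Lemma 5.1 and the confidence bounds of Lemma B.1. Theorem 5.3 also uses the geometry described in Lemma B.2. The lower bounds rely on the two lemmas of Appendix C.

## A Proofs for Section 3

**Lemma A.1.** *Under (C), there is a distribution $Q$ with $\mathrm{KL}(Q,\Pi)\lesssim N\log T$ such that, for all $x\in\mathcal X$ and all $k$, the error $e_\theta=z_\theta(x,k)-z^*(x,k)$ satisfies*
$$|\mathbb E_Qe_\theta|\lesssim1/T,\qquad\mathbb E_Qe_\theta^2\lesssim(N\log T)/T .$$

*Proof.* We take $Q$ to be a product measure. Let $\beta\sim\mathcal N(\beta^*,(d_T/T)I)$. This contributes variance at most $L^2d_T/T$ and divergence
$$\frac d2\Big(\log\frac T{d_T^2}+\frac{d_T^2}T-1\Big)+\frac{d_T\|\beta^*\|_2^2}2\le\frac{d_T}2(\log T+B^2).$$
The inequality uses that the first bracket vanishes when $d\ge\sqrt T$.

For $\alpha$ we use shifted Laplace laws. If $b'\le b$, the law with center $a$ and scale $b'$ has first absolute moment at most $|a|+b'$. Its divergence from the centered law of scale $b$ is therefore at most
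$$\log(b/b')+|a|/b.\tag{5}$$

If $K\le T^{1/5}$, center $\alpha_k$ at $\ell^*(u_k)$ with scale $T^{-1/2}$. The bias is zero, the variance is $2/T$, and the divergence is $O(K\log T)$.

Now let $K>T^{1/5}$, so that $m^5=T$. Center $\alpha_0$ and $\alpha_1$ at $\ell^*(0)$ and $\ell^*(1)$. For $I=[a,b]$ with midpoint $o$, center $\alpha_I$ at
$$\alpha_I^*=\ell^*(o)-\frac{\ell^*(a)+\ell^*(b)}2=\frac12\int_0^{|I|/2}\big(\ell^{*\prime}(a+v)-\ell^{*\prime}(o+v)\big)\,dv.$$
Then $\mathbb E_Q\ell_\alpha$ is the linear interpolant of the Lipschitz function $\ell^*$ on a mesh of width at most $1/T$. The bias is thus $O(1/T)$.

The derivative $\ell^{*\prime}=h'/h$ has total variation at most $C$, because $h'$ is monotone and bounded and $1/h$ is Lipschitz and bounded. Hence $\sum_{I\in\mathcal D_j}|\alpha_I^*|\le C2^{-j}$.

Replace each prior scale $b$ by $b\wedge m^{-2}$. By (5), the divergence is at most
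$$C\log T+\sum_{j=0}^{\lceil\log_2T\rceil}\Big(Cm+2^j\big(\log(m2^{-j})\big)_+\Big)\lesssim m\log T.$$
At any point, at most one tent per level is nonzero. The variance is therefore $O(m^{-4}\log T)=O(m\log T/T)$. ∎

*Proof of Theorem 3.1.* Define
$$D_t(\theta)=\mathcal L(z_\theta(X_t,k_t),Y_t)-\mathcal L(z^*(X_t,k_t),Y_t),\qquad W_t=\int e^{-2\kappa\sum_{t'\le t}D_{t'}(\theta)}\,\Pi(d\theta).$$
Write $e_{t,k}(\theta)=z_\theta(X_t,k)-z^*(X_t,k)$. By (2) and Hoeffding's lemma,
$$\mathbb E\big[e^{-2\kappa D_t(\theta)}\mid\text{past},X_t,k_t=k\big]\le e^{-\kappa^2e_{t,k}(\theta)^2/2}\le1-c\big(e_{t,k}(\theta)^2\wedge4A^2\big).$$
Put $v_t=\mathbb E_{k\sim q_t}\int(e_{t,k}^2\wedge4A^2)\,d\Pi_t$. Since $W_t/W_{t-1}=\int e^{-2\kappa D_t}d\Pi_t$, the process $W_t\exp(c\sum_{t'\le t}v_{t'})$ is a nonnegative supermartingale starting at one. By Markov's inequality, with probability at least $1-1/T$,
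$$c\sum_{t\le n}v_t\le\log T-\log W_n .$$
Change measure to $Q$ and apply Jensen's inequality. By (2), $|\xi_t|\le1$ and Lemma A.1, every sample path satisfies
$$-\log W_n\le\mathrm{KL}(Q,\Pi)+2\kappa\sum_{t\le n}\Big(\tfrac12\mathbb E_Qe_{t,k_t}^2+|\mathbb E_Qe_{t,k_t}|\Big)\lesssim N\log T .$$
Finally, $|e^{[z_\theta]_A}-e^{z^*}|\le e^A(|z_\theta-z^*|\wedge2A)$. By Jensen's inequality, the $t$-th term in the theorem is at most $e^{2A}v_t$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

Put $e=|f-\widehat f|$ and $\mathcal E=\mathbb E_qe^2$, and let $u^*$ minimize $f$ on $U$. We compare both $\mathbb E_qf$ and $f(u^*)$ with $\widehat f(\widehat u)$.

By convexity, at each inner point of level $j$,
$$f\le f(a_j)\vee f(b_j)\le\widehat f(\widehat u)+\tau_j+\big(e(a_j)\vee e(b_j)\big).$$
At the outer points and at $\widehat u$, we use $f\le\widehat f(\widehat u)+\widehat\Delta+e$. Summing against the masses gives
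$$\mathbb E_qf-\widehat f(\widehat u)\le\frac{(J+1)\epsilon}4+4\mathbb E_qe\le\frac{(J+5)\epsilon}4+\frac{4\mathcal E}\epsilon.\tag{6}$$

Let $j$ be the least level with $u^*\in[a_j,b_j]$. By symmetry, suppose $u^*\le(a_j+b_j)/2$, and let $o$ be the largest point of $U$ not exceeding this midpoint. Then $o$ is a convex combination of $u^*$ and $b_j$ with weight at least $1/2$ on $u^*$. Since $f(u^*)\le f(b_j)$, we get $f(u^*)\ge2f(o)-f(b_j)$. Therefore
$$\widehat f(\widehat u)-f(u^*)\le\tau_j+2e(o)+e(b_j)\le\tau_j+3\sqrt{\mathcal E/w_j}\le2\tau_j+\frac{54\mathcal E}\epsilon.\tag{7}$$

If $j=0$, then $\tau_j=\epsilon$. Otherwise, some outer point $v$ of level $j-1$ lies between $\widehat u$ and $u^*$, possibly at $u^*$. Convexity gives $f(v)\le f(\widehat u)$, so $\widehat\Delta(v)\le e(v)+e(\widehat u)$. Both points have mass at least $\epsilon/(24\widehat\Delta(v))$. Hence
$$\mathcal E\ge\epsilon\widehat\Delta(v)/48\ge\epsilon\tau_j/96.$$
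In either case, $2\tau_j\le2\epsilon+192\mathcal E/\epsilon$. Adding (6) and (7) proves the lemma. ∎

### B.2 Proof of Theorem 5.2

We use the following facts from [1, Theorem 1 and Lemma 11]. Let $x_t$ be predictable vectors, let $\xi_t$ be conditionally centered and $\tfrac12$-sub-Gaussian, and put $V_t=I+\sum_{t'<t}x_{t'}x_{t'}^\top$. With probability at least $1-\eta$, for all $t$,
$$\Big\|\sum_{t'<t}\xi_{t'}x_{t'}\Big\|_{V_t^{-1}}^2\le\frac12\log\frac{\det(V_t)^{1/2}}\eta .$$
In addition, $\sum_{t\le T}\big(1\wedge\|x_t\|_{V_t^{-1}}^2\big)\le2\log\det V_{T+1}$ on every path.

**Lemma B.1.** *Assume (C) and $K\le T$, and run (4) for all $T$ rounds. For each $k$,*
$$\sum_{t:\,k_t=k}(1\wedge\omega_{t,k}^2)\le2e^{2A}\rho^2\Gamma.\tag{8}$$
*With probability at least $1-1/T$, for all $t$ and $k$ we have $f^-_{t,k}\le f(X_t,u_k)\le f^+_{t,k}$ and*
$$\Delta_{k_t}(X_t)\le2\omega_{t,k_t},\qquad r(t)/p_{\max}\le\chi_t\le1\wedge2\omega_{t,k_t}.\tag{9}$$

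*Proof.* Apply the cited facts to $x_t=\tilde X_t\mathbb 1\{k_t=k\}$ with $\eta=1/(KT)$. Since $\log\det V_{t,k}\le\Gamma$ and $e^A\rho\ge1$, we obtain (8). Also, with probability at least $1-1/T$, the sums $\Xi_{t,k}=\sum_{t'<t:\,k_{t'}=k}\xi_{t'}\tilde X_{t'}$ satisfy $\|\Xi_{t,k}\|^2_{V_{t,k}^{-1}}\le\Gamma$ for all $t$ and $k$.

Let $\vartheta_k=(\ell^*(u_k),\beta^*)$ and $b=\widehat\vartheta_{t,k}-\vartheta_k$. The first-order condition for $\widehat\vartheta_{t,k}$ reads
$$\sum_{t'<t:\,k_{t'}=k}\big(\mu(\tilde X_{t'}^\top\widehat\vartheta_{t,k})-\mu(\tilde X_{t'}^\top\vartheta_k)\big)\tilde X_{t'}+\kappa b=\Xi_{t,k}-\kappa\vartheta_k .$$
Take the inner product with $b$ and use $\mu'\ge\kappa$. This gives $\|b\|_{V_{t,k}}\le\sqrt\Gamma/\kappa+\|\vartheta_k\|_2\le\rho$, which proves the confidence limits. They imply
$$\Delta_{k_t}(X_t)\le\Big(f^+_{t,k_t}-\min_{j\ne k_t}f^-_{t,j}\Big)_+\le f^+_{t,k_t}-f^-_{t,k_t}=2\omega_{t,k_t}.$$
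Together with (1), this yields (9). ∎

*Proof of Theorem 5.2.* By Lemma 2.1, it suffices to assume (C). No step below uses the spacing of the prices.

By (9), with probability at least $1-1/T$, Phase I costs at most $p_{\max}(\sqrt{NT}\log T+1)$.

Condition on the history at the start of Phase II. Each $f(X_t,\cdot)$ is convex. Since $\widehat f_t$ is bounded and $\epsilon=\sqrt{N/T}\ge T^{-1/2}$, we have $J\lesssim\log T$. By Lemma 5.1 and Theorem 3.1, with probability at least $1-1/T$,
$$\sum_{t\in\text{Phase II}}\mathbb E_{k\sim q_t}\Delta_k(X_t)\lesssim T\epsilon\log T+\frac{N\log T}\epsilon\asymp\sqrt{NT}\log T .$$
By the Azuma–Hoeffding inequality, the sum of the realized gaps exceeds the left side by at most $C\sqrt{T\log T}$, except with probability $1/T$. Now (1) gives
$$R(T)\le C\sqrt{NT}\log T,\tag{10}$$
which is the stated bound. ∎

### B.3 Proof of Theorem 5.3

In this subsection, constants may also depend on $d,c_*,c_X$.

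Let $y(x)=-x^\top\beta^*=\log s(x)$. Define $y_0=-L\|\beta^*\|_2$, $y_K=L\|\beta^*\|_2$, and
$$y_k=\log\frac{h(u_{k+1})-h(u_k)}{u_{k+1}-u_k},\qquad1\le k<K.$$
By Lemma 2.1, $y_0\le y_1\le\dots\le y_K$. Put $I_k=[y_{k-1},y_k]$ and $D(x)=\min_{1\le i<K}|y(x)-y_i|$. We have
$$f(x,u_{i+1})-f(x,u_i)=(u_{i+1}-u_i)\big(e^{y_i-y(x)}-1\big).$$
This difference has the sign of $y_i-y(x)$ and magnitude $\asymp|y_i-y(x)|/K$. Hence price $k$ is optimal when $y(x)\in I_k$. In that case, summing the differences gives, for every $j$,
$$\Delta_j(x)\gtrsim\frac{\operatorname{dist}(y(x),I_j)}K,\qquad\Delta_j(x)\gtrsim\frac{|j-k|\,D(x)}K.\tag{11}$$

Let $\mathcal X_k$ be the set of $x\in\mathcal X$ for which $y(x)$ lies in the closed middle half of $I_k$. For an affine function $\psi$, write $\|\psi\|_{(k)}=\sup_{\mathcal X_k}|\psi|$.

**Lemma B.2.** *Under the assumptions of Theorem 5.3, the following hold for every $k$ and every affine $\psi$.*

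*(a) $\mathbb P(X\in\mathcal X_k)\gtrsim1/K$ and $|I_k|\gtrsim1/K$.*

*(b) $\mathbb P\big(X\in\mathcal X_k,\ |\psi(X)|\ge\|\psi\|_{(k)}/2\big)\gtrsim1/K$.*

*(c) $|\psi(x)|\lesssim\|\psi\|_{(k)}\big(1+K^2\Delta_k(x)\big)$ for all $x\in\mathcal X$.*

*Proof.* (a) Let $I'\subset I\subset[y_0,y_K]$ be closed intervals with $|I'|\ge\eta|I|$. The slab $\{x\in\mathcal X:y(x)\in I\}$ is convex. A homothety of ratio $\eta$ about a suitable point of this slab maps it into the slab over $I'$. Thus (B3) gives
$$\mathbb P(y(X)\in I')\ge c_X^{-2}\eta^d\,\mathbb P(y(X)\in I).\tag{12}$$

For $k<K$, let $o$ be the midpoint of $[u_k,u_{k+1}]$, and put $s_0=h'(u_k)$ and $s_1=h'(o)$. If $\log p^c(x)\in(u_k,o)$, the first-order condition gives $s(x)\in[s_0,s_1]$. By (B2), $\mathbb P(s(X)\in[s_0,s_1])\gtrsim1/K$.

Monotonicity of $h'$ gives $e^{y_{k-1}}\le s_0$ and $e^{y_k}\ge(s_0+s_1)/2$. So $I_k$ contains a subinterval of $[\log s_0,\log s_1]$ of relative length at least $c$. By (12), $\mathbb P(y(X)\in I_k)\gtrsim1/K$.

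For $k=K$, take $o$ to be the midpoint of $[u_{K-1},u_K]$, with $s_0=h'(o)$ and $s_1=h'(u_K)$. Then $e^{y_{K-1}}\le(s_0+s_1)/2$ and $e^{y_K}\ge s_1$, and the same conclusion follows.

A second use of (12) gives $\mathbb P(X\in\mathcal X_k)\gtrsim1/K$. By (B3), $y(X)$ has density at most $C$, so $|I_k|\gtrsim1/K$.

(b) Let $|\psi|$ attain its maximum over $\mathcal X_k$ at $x_0$. On $x_0+\frac14(\mathcal X_k-x_0)\subset\mathcal X_k$, we have $|\psi|\ge\|\psi\|_{(k)}/2$. This set has probability at least $c_X^{-2}4^{-d}\,\mathbb P(X\in\mathcal X_k)$.

(c) Take $x_0\in\mathcal X$ with $y(x_0)$ at the center of $I_k$. Set $\eta^{-1}=2+4\operatorname{dist}(y(x),I_k)/|I_k|$. Then $x_0+\eta(x-x_0)\in\mathcal X_k$, so $|\psi(x)|\le3\|\psi\|_{(k)}/\eta$. By (a) and (11), $\eta^{-1}\lesssim1+K^2\Delta_k(x)$. ∎

**Lemma B.3.** *Under the assumptions of Theorem 5.3, let $K\le T^{1/5}$ and run (4) for all $T$ rounds. With probability at least $1-2/T$, either the event of Lemma B.1 fails or $\sum_{t\le T}\chi_t\lesssim K^3\log^2T$.*

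*Proof.* Work on the event of Lemma B.1. The right side of (8) is $O(\log^2T)$. Set $t_0=C_0K^5\log^2T$, where $C_0$ is a sufficiently large constant.

*Step 1: early rounds.* By (8), (9) and the Cauchy–Schwarz inequality,
$$\sum_{t<t_0}\chi_t\lesssim\sqrt{t_0K\log^2T}\lesssim K^3\log^2T .$$

*Step 2: price $k$ is used in most rounds with $X_t\in\mathcal X_k$.* On $\mathcal X_k$ we have $D(x)\ge|I_k|/4\gtrsim1/K$. If $X_t\in\mathcal X_k$ and $k_t=j\ne k$, then (9) and (11) give $1\wedge\omega_{t,j}^2\gtrsim(j-k)^2/K^4$. By (8),
$$\#\{t\le T:X_t\in\mathcal X_k,\ k_t\ne k\}\lesssim\sum_{j\ne k}\frac{K^4\log^2T}{(j-k)^2}\lesssim K^4\log^2T.\tag{13}$$

*Step 3: the widths shrink.* The unit sphere of the norm $\|\cdot\|_{(k)}$ has a $1/4$-net of at most $9^{d+1}$ points. Apply Lemma B.2(b) and the Chernoff bound to each net point. A union bound shows that the following holds except with probability $9^{d+1}KTe^{-ct_0/K}\le1/T$. For all $k$, all $t_0\le t\le T$ and all affine $\psi$, at least $ct/K$ rounds $t'<t$ satisfy
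$$X_{t'}\in\mathcal X_k\quad\text{and}\quad|\psi(X_{t'})|\ge\|\psi\|_{(k)}/4.$$
By (13) and the choice of $C_0$, at least half of these rounds use price $k$. Identifying $\psi$ with its coefficient vector, we get $\psi^\top V_{t,k}\psi\gtrsim(t/K)\|\psi\|_{(k)}^2$. Lemma B.2(c) then gives
$$\|\tilde x\|_{V_{t,k}^{-1}}=\sup_{\psi\neq0}\frac{|\psi(x)|}{\|\psi\|_{V_{t,k}}}\lesssim\sqrt{K/t}\,\big(1+K^2\Delta_k(x)\big).$$
Hence $\omega_{t,k}\le\epsilon_t(1+K^2\Delta_k(X_t))$, where $\epsilon_t=C_1\sqrt{K\log T/t}$ and $C_1$ does not depend on $C_0$. For large $C_0$, we have $K^2\epsilon_t\le1/8$ whenever $t\ge t_0$. Thus
$$\omega_{t,k}\le\epsilon_t+\Delta_k(X_t)/8\qquad\text{for all }k\text{ and all }t\ge t_0.\tag{14}$$

*Step 4: late rounds.* Fix $t\ge t_0$, write $k=k_t$, and suppress the argument $X_t$. By (9) and (14), $\Delta_k\le8\epsilon_t/3$ and $\omega_{t,k}\le4\epsilon_t/3$. In particular, $\chi_t\le3\epsilon_t$.

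If $\chi_t>0$, some $j\ne k$ has $f^-_{t,j}<f^+_{t,k}$. Then
$$\Delta_j\le\Delta_k+2\omega_{t,k}+2\omega_{t,j}\le22\epsilon_t/3+\Delta_j/4 .$$
So two distinct prices have gap at most $10\epsilon_t$, and (11) gives $D(X_t)\le CK\epsilon_t$. Consequently,
$$\chi_t\le3\epsilon_t\,\mathbb 1\{D(X_t)\le CK\epsilon_t\}.$$
The variables on the right are independent and lie in $[0,1]$. Since $y(X)$ has bounded density, their means are $O(K^2\epsilon_t^2)=O(K^3\log T/t)$. By the Chernoff bound, their sum is at most twice its mean plus $\log T$, except with probability $1/T$. This is $O(K^3\log^2T)$. ∎

*Proof of Theorem 5.3.* For $K>T^{1/5}$, the claim follows from Theorem 5.2.

Otherwise, couple Algorithm 1 with the full run of (4) on the same covariates and valuations. The two agree until Phase I ends. With probability at least $1-5/T$, the bounds (9), (10) and $\sum_t\chi_t\lesssim K^3\log^2T$ all hold.

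If Phase II is never entered, (9) proves the claim. If it is entered, then $\sqrt{NT}\log T<\sum_t\chi_t\lesssim K^3\log^2T$, and (10) proves the claim. ∎

### B.4 Proof of Theorem 5.4

Here constants depend only on $L,B,p_{\min},p_{\max}$. All instances are built with Lemma C.1 and tested with Lemma C.2. Their purchase probabilities are bounded away from $0$ and $1$. Thus linear predictors $z$ and $z'$ give Bernoulli laws with divergence at most $C(z-z')^2$.

**A family of baselines.** Take $\beta^*=Be_1$, and put $\mathcal S_0=[e^{-BL/4},e^{BL/4}]$ and $\mathcal S_1=[e^{-BL/2},e^{BL/2}]$. Let $\nu$ be the uniform law on $\mathcal X$. For an interval $I\subset\mathcal S_1$, let $\nu_I$ be the law under which $s(X)$ is uniform on $I$ and the last $d-1$ coordinates form an independent uniform point of the ball of radius $L/2$. Put
$$\nu_1=\tfrac12\nu+\tfrac12\nu_{\mathcal S_1}.$$
This law satisfies (B3) with $c_X$ depending only on $d,L,B$. We use covariate laws with a density at least half that of $\nu_1$. For any such law, the distribution function $G$ of $s(X)$ has $G'\ge c$ on $\mathcal S_1$.

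Divide the middle third $\mathcal U_0$ of $\mathcal U$ into $M=\lfloor c_0m\rfloor$ blocks of length $6w$. Choose $c_0\le1$ so small that $w$ exceeds every grid spacing. For $K,T\ge C$, we have $M\asymp m$ and $w\asymp1/m$. Let $o_i$ be the midpoint of two consecutive grid points that enclose the center of block $i$. Then $[o_i-2w,o_i+2w]$ lies inside that block.

Let $\eta_0$ be the increasing affine map from $\mathcal U_0$ onto $\mathcal S_0$, with slope $a$. Fix a smooth function $\phi$ supported in $[-2,2]$ with $\phi(v)=v$ on $[-1,1]$. Put $\bar\tau=aw/\big(2(1\vee\|\phi''\|_\infty)\big)$. For $\zeta\in[-\bar\tau,\bar\tau]^M$, define
$$\eta_\zeta(u)=\eta_0(u)+\sum_i\zeta_i\,\phi'\big((u-o_i)/w\big).$$
This function maps $\mathcal U_0$ onto $\mathcal S_0$ and has derivative at least $a/2$.

Let $H$ equal $G\circ\eta_\zeta$ on $\mathcal U_0$, and extend it affinely on each outer third to a distribution function on $\mathcal U$. Then $H$ is absolutely continuous with $H'\ge c$. Lemma C.1 yields an admissible baseline $h_\zeta$ with $h_\zeta'=\eta_\zeta$ on $\mathcal U_0$. Outside $\mathcal U_0$, its derivative does not depend on $\zeta$. Therefore
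$$h_\zeta(u)=h_0(u)+w\sum_i\zeta_i\,\phi\big((u-o_i)/w\big)\qquad\text{on }\mathcal U .$$

**One-round bound.** Consider $\zeta=\zeta^0+\tau\sigma$, where $\sigma\in\{\pm1\}^M$ and $|\zeta_i^0|+\tau\le\bar\tau$. Let $J_i$ be the interval of length $\tau$ centered at $\eta_0(o_i)+\zeta_i^0$. These intervals are disjoint subsets of $\mathcal S_0$. Put $E_i=\{x\in\mathcal X:s(x)\in J_i\}$.

For $x\in E_i$ and $|v|\le w$,
$$s(x)\big(f(x,o_i+v)-f(x,o_i)\big)=av^2/2+bv,$$
where $b=\eta_0(o_i)+\zeta_i-s(x)$ satisfies $\sigma_ib\ge\tau/2$.

Suppose $\sigma_i=1$; the other case is symmetric. By convexity, $f(x,\cdot)$ increases to the right of $o_i$. Comparing the two grid points adjacent to $o_i$ shows that every price to the right has gap $\gtrsim\tau/K$.

If $\tau/(4a)$ exceeds every grid spacing, there is also a grid point $o_i+v$ with $-v\in[\tau/(4a),\tau/(2a)]$. At that point $|v|\le w$ and $av^2/2+bv\le-\tau^2/(16a)$. Otherwise $\tau\lesssim1/K$. In both cases, every price on the $\sigma_i$ side of $o_i$ has gap $\gtrsim\tau(\tau\vee K^{-1})$.

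Flipping $\sigma_i$ changes the linear predictor by $O(\tau w)$, and only for prices in block $i$. Each posted price lies in at most one block. By the chain rule, the sum of divergences in Lemma C.2 is at most $Ct\tau^2w^2$. This is at most $M/2$ when $\tau\le c_1\sqrt{M^3/t}$. For such $\tau$,
$$2^{-M}\sum_\sigma\mathbb E_{\zeta^0+\tau\sigma}\,r(t)\gtrsim M\min_i\mathbb P(X\in E_i)\cdot\tau(\tau\vee K^{-1}).\tag{15}$$

**Part (i), grid term.** Take $\zeta^0=0$ and $\tau=c\sqrt{M^3/T}$. Since $M^5\le T$, a small $c\le c_1$ ensures $\tau\le\bar\tau$. The intervals $J_i$ do not depend on the covariate law, so we may take that law to be
$$\frac12\nu_1+\frac1{2M}\sum_i\nu_{J_i}.$$
Then $\mathbb P(X\in E_i)\ge1/(2M)$. Moreover, $\tau\vee K^{-1}\gtrsim1/m$. This is immediate if $m=K$, and if $m=T^{1/5}$ then $\tau\asymp1/m$. Summing (15) over $t$ gives an instance with
$$\mathbb ER(T)\gtrsim T\tau/m\asymp\sqrt{mT}.$$

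**Part (ii).** Use the covariate law $\nu_1$, and draw $\zeta$ uniformly from $[-\bar\tau,\bar\tau]^M$. For each $t$, let $\tau_t=\bar\tau/(2n_t)$, where $n_t$ is the least positive integer for which $\tau_t\le c_1\sqrt{M^3/t}$. Then $\tau_t\asymp m^{-1}\wedge\sqrt{m^3/t}$.

Cut $[-\bar\tau,\bar\tau]$ into $n_t$ intervals of length $4\tau_t$. Draw the coordinates $\zeta_i^0$ independently and uniformly from the union of the middle halves of these intervals, and draw independent uniform signs $\sigma_i$. Then $\zeta^0+\tau_t\sigma$ has the same law as $\zeta$.

Apply (15) conditionally on $\zeta^0$. We have $\mathbb P(X\in E_i)\gtrsim\tau_t$ and, as above, $\tau_t\vee K^{-1}\gtrsim1/m$. The Bayes regret in round $t$ is therefore $\gtrsim\tau_t^2$. The prior on $\zeta$ is the same for every $t$, so some $\zeta$ has
$$\mathbb ER(T)\gtrsim\sum_{t\le T}\Big(\frac1{m^2}\wedge\frac{m^3}t\Big)\asymp m^3\log\frac{eT}{m^5}.$$

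**Part (i), dimension term.** Now let $M=\lfloor d_T\rfloor$, $\tau=c\sqrt{M/T}$, and
$$\beta_\sigma=\frac{2\tau}L\sum_{i\le M}\sigma_ie_i .$$
For small $c$, we have $\tau\le1$ and $\|\beta_\sigma\|_2\le B$. Let the covariate law be the mixture that gives

- weight $1/4$ to $\nu$;
- weight $1/2$ to the uniform law on the ball of radius $L/(8\sqrt M)$ about the origin;
- weight $1/(8M)$ to the uniform law on each ball of that radius about $\pm Le_i/2$, for $i\le M$.

This law is invariant under coordinate sign changes. Hence the law of $X^\top\beta_\sigma$ is symmetric and does not depend on $\sigma$. Lemma C.1 with uniform $H$ then gives one baseline $h$ that is admissible for every $\sigma$.

On the central ball, $|x^\top\beta_\sigma|\le\tau/4$. The quartiles of $s(X)$ therefore lie in $[e^{-\tau/4},e^{\tau/4}]$, so $|\log h'|\le\tau/4$ on the middle half of $\mathcal U$.

Let $E_i$ be the ball about $Le_i/2$. These balls are disjoint, and $\sigma_ix^\top\beta_\sigma\ge3\tau/4$ on $E_i$. For $x\in E_i$ and $u$ in the middle half of $\mathcal U$,
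$$\sigma_i\,\partial_uf(x,u)=\sigma_i\big(e^{x^\top\beta_\sigma}h'(u)-1\big)\ge\tau/4 .$$
For $K\ge C$, the middle half contains grid points on both sides of the center of $\mathcal U$ at distance at least $|\mathcal U|/8$. By convexity, every price weakly on the $\sigma_i$ side of the center has gap $\gtrsim\tau$.

Flipping $\sigma_i$ changes the linear predictor by $4\tau|x_i|/L$. Since $\|x\|_2\le L$, the sum of divergences is at most $CT\tau^2$, which is at most $M/2$ for small $c$. Lemma C.2 gives an instance with
$$\mathbb ER(T)\gtrsim T\tau\asymp\sqrt{d_TT}.$$
The larger of the two lower bounds in part (i) is at least half their sum. ∎

## C Technical lemmas

**Lemma C.1.** *Let $X$ have a density satisfying (A2), and let $0<\|\beta^*\|_2\le B$. Let $G$ be the distribution function of $s(X)$. Let $H$ be the distribution function of a law on $\mathcal U$ with density at least $c_*$. Then*
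$$h(u)=1+\int_{\log p_{\min}}^uG^{-1}(H(v))\,dv$$
*defines an instance satisfying the standing assumptions, with this $c_*$ and $\lambda=1+|\mathcal U|e^{BL}$.*

*Proof.* The function $G$ is a homeomorphism from $[e^{-L\|\beta^*\|_2},e^{L\|\beta^*\|_2}]$ onto $[0,1]$. So $h'$ is continuous, positive and strictly increasing, and $1\le h\le\lambda$.

On the price range, $S_0(p)=e^{-h(\log p)}$ takes values in $(0,1)$ and has a continuous negative derivative. Extend $-S_0'$ to a continuous positive density on $[p_{\min}/2,2p_{\max}]$, with mass $1-S_0(p_{\min})$ below the price range and mass $S_0(p_{\max})$ above it. This gives (A5). Condition (A3) holds because $X$ has a density.

The unique minimizer of $f(x,\cdot)$ solves $h'(u)=s(x)$, so it equals $H^{-1}(G(s(x)))$. At $x=X$, it has distribution function $H$. This proves (B1) and (B2). ∎

**Lemma C.2** (Assouad's method). *Consider instances indexed by $\sigma\in\{\pm1\}^M$ with a common covariate law, and disjoint sets $E_1,\dots,E_M\subset\mathcal X$. For each $i$, let $\mathcal G=\mathcal G_i^{+}\cup\mathcal G_i^{-}$ be a partition. Suppose that, under $\sigma$, every price in $\mathcal G_i^{\sigma_i}$ has gap at least $\Delta$ on $E_i$.*

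*Fix a policy and a round $t$. Let $\mathbb P_\sigma$ be the law of the history before round $t$, and let $\sigma^{(i)}$ be $\sigma$ with its $i$-th sign flipped. If $\sum_i\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^{(i)}})\le M/2$ for every $\sigma$, then*
$$2^{-M}\sum_\sigma\mathbb E_\sigma r(t)\gtrsim M\Delta\min_i\mathbb P(X\in E_i).$$

*Proof.* The covariate $X_t$ is independent of the history. Given $X_t\in E_i$, the posted price is therefore a randomized test between $\sigma$ and $\sigma^{(i)}$. Its two error probabilities sum to at least $1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{(i)}})$.

By the inequalities of Pinsker and Jensen, the average of these total variation distances over $i$ is at most $1/2$. The error probability averaged over $i$ and $\sigma$ is thus at least $1/4$. By (1), each error costs at least $c\Delta$. Summing over the disjoint sets $E_i$ proves the claim. ∎
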